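# UNIFORM TIME-SCALE ESTIMATES FOR DIFFUSION POLICIES: A SHARP ATTENUATION LAW AND GLOBAL CONVERGENCE OF POISSON POLICY ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A diffusion policy holds each action for a physical time $h$ and runs its sampler for a time $\tau$ between decisions. For a sampler run to equilibrium, recent work showed that the critic action gradient is of order $h$, under an assumed regularity bound, and that a Poisson equation yields an improving policy update. We strengthen both results in the same smooth compact model. Without the regularity assumption, we prove that the action gradient has exact order $\min\{1,h+h/\tau\}$ for all $\tau$, and we expand the critic in every Sobolev norm with a sharp uniform remainder. We then show that Poisson updates with an explicit step size converge to the optimal policy from every smooth initialization. Accuracy $\delta$ takes $O(1)+\log_2\log_2(1/\delta)$ updates, uniformly in $h$, in any dimension and with action-dependent volatility. A filtered version, which uses only the finite-$\tau$ critic, converges at the same rate down to an error of order $h+h/\tau$.

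## 1 INTRODUCTION

Score-based actors generate actions with a diffusion and fit its drift to the action gradient of a critic (Psenka et al., 2024; Hua et al., 2025). In a continuous-time environment, this gradient depends on the decision interval $h$ and on the sampling horizon $\tau$. A short interval reduces the effect of a single action. A short horizon makes successive actions similar, which prolongs that effect.

Anonymous (2026) studied this interaction and proved two main theorems for stationary resampling, $\tau=\infty$. The first states that the action gradient, divided by $h$, converges to the gradient of the advantage rate. It assumes that the discrete values are bounded in $C^6$ uniformly in $h$. The second identifies a Poisson field toward which the policy can be moved without decreasing its value.

Three questions remain. How large is the signal when $h$ and $\tau$ vary together? Do repeated Poisson updates reach the optimum, and do they slow down as $h\to0$? Can they be carried out without equilibrating the sampler? Our contributions answer these questions.

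(1) **A uniform attenuation law.** All derivatives of the critic are bounded uniformly in $(h,\tau)$, so the $C^6$ hypothesis always holds. The action signal has exact order $\min\{1,h+h/\tau\}$, and its leading term is accurate to $O((h+h/\tau)^2)$ (Theorem 3.1).

(2) **Global convergence at a doubly exponential rate.** An explicit damping rule makes the Poisson iteration converge to the unique optimal policy. After a number of updates bounded independently of $h$, all steps are full and convergence is quadratic (Theorem 4.1). No condition is placed on the size of the discount rate or of the volatility control.

(3) **Convergence without stationary sampling.** Integrating the critic along the sampler recovers the Poisson field up to $O(h+h/\tau)$, however many relaxation modes are active (Corollary 3.3). After Fourier truncation, the resulting iteration reaches and stays within that distance of the continuous-time optimum (Theorem 4.2).

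Section 2 discusses earlier work. Sections 3 and 4 treat evaluation and improvement, and Section 5 concludes. Appendices A and B contain the proofs.

## 2 Related work

**Multiscale analysis.** Corrector expansions are a classical tool of averaging (Pavliotis & Stuart, 2008). Bréhier & Rakotonirina-Ricquebourg (2020) obtain weak error bounds uniform in the scale separation for a scheme with an Ornstein–Uhlenbeck fast variable. We need to control derivatives of the error for a fully coupled system. We do so by combining correctors with a regularity bound that deteriorates only polynomially in the ratio of the time scales.

**Continuous-time reinforcement learning and diffusion policies.** Tallec et al. (2019) and Jia & Zhou (2023) analyze the collapse of the one-step advantage. Jia et al. (2025) prove first-order weak accuracy for independently resampled actions. Yao et al. (2026) prove first-order consistency of action derivatives for one-step approximations of the dynamics.

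The model, the corrector $\chi_\tau$, the Poisson field and its improvement identity are due to Anonymous (2026). For fixed finite $\tau$, Theorem A.5 of that paper bounds the error of the normalized gradient by $O(h^{1/2})$ under a curvature hypothesis. A joint gradient limit in $(h,\tau)$ is obtained there only for a scalar linear–quadratic model.

**Policy iteration and Newton's method.** For entropy-regularized diffusions with controlled volatility, Tran et al. (2024) obtain rates under a large discount and small volatility control, and Ma et al. (2024) treat a class of one-dimensional problems. Miao (2026) proves convergence under structural conditions on the covariance, and quadratic convergence under further hypotheses such as small data. Deng et al. (2026) remove the structural conditions and prove convergence without a rate. For viscous Hamilton–Jacobi equations, Gomes et al. (2026) prove global geometric and local quadratic convergence. These papers study greedy or Gibbs updates, often with rougher data than ours. Our result concerns the Poisson update. It combines global convergence, a quadratic rate, general elliptic volatility control and uniformity in $h$.

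Several ingredients are borrowed. The Newton interpretation of policy iteration goes back to Puterman & Brumelle (1979). Our step size adapts residual-based damping as in Polyak & Tremba (2020), and our comparison of small $h$ with $h=0$ follows the mesh-independence principle of Allgower et al. (1986). Müller & Cayci (2024) and Bai et al. (2026) represent policy flows by optimizers of modified problems, as we do for discrete iterates. We also use the link between quadratic control costs and ground states (Holland, 1977) and the smoothing of Newton steps (Moser, 1966).

## 3 Policy evaluation at all time scales

### 3.1 Formulation and preliminaries

**Notation.** States and actions lie in $\mathsf X=(\mathbb R/\mathbb Z)^{d_x}$ and $\mathsf A=(\mathbb R/\mathbb Z)^{d_a}$, and $d=d_x+d_a$. On $\mathsf X\times\mathsf A$ we write $\|f\|_k^2=\sum_{|\alpha|\le k}\int|\partial^\alpha f|^2$, so that $\|f\|_{C^k}\le C\|f\|_{k+d}$. A *state function* is a function of $x$ alone. A set of smooth functions is *bounded* if it is bounded in every $\|\cdot\|_k$.

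**Model.** A policy is a smooth field $\Psi:\mathsf X\times\mathsf A\to\mathbb R^{d_a}$. The state and action generators are
$$
\mathcal L=b(x,a)\cdot\nabla_x+\tfrac12\operatorname{Tr}\big(\sigma\sigma^\top(x,a)\nabla_x^2\big),\qquad \mathcal A^\Psi=\Psi\cdot\nabla_a+\Delta_a .
$$
Let $P_t=e^{t\mathcal L}$ and $S^\Psi_t=e^{t\mathcal A^\Psi}$. Let $S_\infty^\Psi=\Pi^\Psi$ denote averaging over $a$ against the invariant density $\rho^\Psi(x,\cdot)$ of $\mathcal A^\Psi$. The running payoff is $\ell^\Psi=r-\frac\lambda2|\Psi|^2$, and the critic is the bounded solution of
$$
Q^\Psi_{h,\tau}=h\ell^\Psi+e^{-\beta h}P_hS^\Psi_\tau Q^\Psi_{h,\tau},\qquad 0<h\le1,\quad 0<\tau\le\infty. \tag{1}
$$

Throughout, $r,b,\sigma$ are smooth, $\sigma\sigma^\top$ is uniformly positive definite, and $\beta,\lambda>0$. This is Assumption A.1 of Anonymous (2026), and it is our only assumption on the model. We omit $\Psi$ from the notation when it is fixed.

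**Values and correctors.** Put
$$
D_0=\beta-\mathcal L,\qquad D_h=\frac{I-e^{-\beta h}P_h}{h}=\frac1h\int_0^he^{-\beta t}P_tD_0\,dt. \tag{2}
$$
For $0\le h\le1$, let $\mathcal R_h$ be the inverse of $\Pi D_h$ on state functions. It is a discounted Markov resolvent. It preserves positivity and smoothness, and its norm on $L^\infty$ is at most $1+1/\beta$. Define
$$
V_h=\mathcal R_h\Pi\ell,\qquad q_h=\ell-D_hV_h,\qquad U_h=\int_0^\infty S_tq_h\,dt,\qquad B_h=\lambda^{-1}\nabla_aU_h .
$$
These are the value, the advantage rate, the Poisson corrector and the Poisson field under stationary resampling. The case $h=0$ is the averaged continuous-time model. We have $\Pi q_h=0$, $Q_{h,\infty}=V_h+hq_h$, and
$$
D_hV_h^\Psi-\mathcal A^\Psi U_h^\Psi=\ell^\Psi. \tag{3}
$$
Finally, set
$$
\theta=\min\{\tau,1\},\qquad \varepsilon=\frac h\theta=\max\Big\{h,\frac h\tau\Big\},\qquad \chi_\tau=\sum_{n\ge0}S_{n\tau}q_0,\qquad \chi_\infty=q_0 .
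$$
The integral and the series converge by Lemma A.1.

### 3.2 Uniform critic scaling

**Theorem 3.1** (Critic signal at all time scales)**.** *For every $k\ge0$ there is a constant $C$, uniform over bounded sets of policies, such that for all $0<h\le1$ and $0<\tau\le\infty$,*
$$
\|Q_{h,\tau}\|_k\le C,\qquad \|Q_{h,\tau}-V_0\|_k\le C\varepsilon,\qquad \|Q_{h,\tau}-\Pi Q_{h,\tau}-h\chi_\tau\|_k\le C\varepsilon^2. \tag{4}
$$
*Fix a policy with $q_0\not\equiv0$ and a probability measure $\nu$ of full support on $\mathsf X\times\mathsf A$. There are $c,C,h_0>0$ such that for all $0<h\le h_0$ and $0<\tau\le\infty$,*
$$
c\min\{1,\varepsilon\}\le\|\nabla_aQ_{h,\tau}\|_{L^2(\nu)}\le C\min\{1,\varepsilon\}. \tag{5}
$$

**Remark 3.2.** The first bound in (4) proves both the $C^6$ hypothesis and the curvature hypothesis of Anonymous (2026). The third replaces the $o(1)$ error in Theorem 3.2 of that paper, and the $O(h^{1/2})$ error in its Theorem A.5, by $O(h)$ in every $C^k$.

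The remainder $\varepsilon^2$ is sharp. For $\Psi=0$ and $r=\cos2\pi a_1$,
$$
Q_{h,\tau}=\frac{h\,r}{1-e^{-\beta h-4\pi^2\tau}},\qquad h\chi_\tau=\frac{h\,r}{1-e^{-4\pi^2\tau}},\qquad \Pi Q_{h,\tau}=0.
$$
The first two expressions differ by exact order $h^2/\tau^2$ when $h\le\tau\le1$.

To extract the Poisson field from the critic, integrate along one run of the sampler:
$$
B_{h,\tau}:=\frac1{\lambda h}\int_0^\tau\nabla_aS_tQ_{h,\tau}\,dt .
$$
At $\tau=\infty$ this equals $B_h$.

**Corollary 3.3** (Calibration for any number of modes)**.** *For every $k$, uniformly over bounded sets of policies,*
$$
\|B_{h,\tau}-B_0\|_k\le C\varepsilon\quad(\tau\le\infty),\qquad \Big\|\frac{\tau}{\lambda h}\nabla_aQ_{h,\tau}-B_0\Big\|_k\le C\Big(\tau+\frac h\tau\Big)\quad(\tau\le1). \tag{6}
$$

Under stationary resampling, a scalar normalization recovers $B_0$ only if $q_0$ has a single relaxation rate (Anonymous, 2026, Proposition 4.2). By (6), choosing $\tau=\sqrt h$ removes this restriction in every model considered here, with error $O(\sqrt h)$.

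## 4 Policy improvement and global convergence

Call a policy a *score* if it is the action gradient of a smooth function. One full update turns any policy $\Psi$ into the score $B_h^\Psi$, and by (6) these scores are bounded uniformly in $h$. It therefore suffices to start from a score $\Psi_0$.

Fix an integer $m\ge3d+5$. Put $E_0=r+\lambda\operatorname{div}_a\Psi_0+\frac\lambda2|\Psi_0|^2$ and iterate
$$
\begin{aligned}
N_n&=\lambda\,|B_h^{\Psi_n}-\Psi_n|^2, &\qquad \eta_n&=\min\{1,\ \|E_n\|_m/\|N_n\|_m\},\\
\Psi_{n+1}&=(1-\eta_n)\Psi_n+\eta_nB_h^{\Psi_n}, & E_{n+1}&=(1-\eta_n)E_n+\tfrac12\eta_n^2N_n,
\end{aligned} \tag{7}
$$
with $\eta_n=1$ if $N_n\equiv0$. The policy update is that of Anonymous (2026). The auxiliary function $E_n$ only selects the step size, and computing it requires no further knowledge of the dynamics.

**Theorem 4.1** (Global quadratic convergence, uniformly in $h$)**.** *For each $h\in[0,1]$ there is a unique policy $\Psi_h^\star$ whose value $V_h^\star$ satisfies $V_h^\star\ge V_h^\Phi$ for all policies $\Phi$. It is a score, and $\|\Psi^\star_h-\Psi^\star_0\|_m\le Ch$.*

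*For every initial score, the values $V_h^{\Psi_n}$ generated by (7) are pointwise nondecreasing. There are $n_0$ and $C$, depending only on the model, $m$ and a bound for $\|\Psi_0\|_{m+1}$, such that for all $h\in[0,1]$ and $j\ge0$,*
$$
\eta_{n_0+j}=1,\qquad \|\Psi_{n_0+j}-\Psi_h^\star\|_m\le C\,2^{-2^j},\qquad 0\le V_h^\star-V_h^{\Psi_{n_0+j}}\le C\,4^{-2^j}. \tag{8}
$$
*If a constant step $\eta$ below a threshold independent of $h$ is used instead, then $\|\Psi_n-\Psi_h^\star\|_m\le C(1-\eta/2)^n$.*

The key fact is that $\Psi_n$ is exactly optimal for the modified reward $r-E_n$. The step size prevents $\|E_n\|_m$ from increasing. Regularity estimates for optimal policies therefore apply to every iterate.

For finite $\tau$, the error bound (6) uses more derivatives of the policy than it controls. A Fourier cutoff compensates for this loss. Given $\gamma>0$, let $J$ be the projection onto the modes $\xi\in\mathbb Z^d$ with $|\xi|\le\varepsilon^{-\gamma}$.

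**Theorem 4.2** (Convergence with a finite sampling horizon)**.** *There is $\gamma_0>0$ such that, for every $\gamma\in(0,\gamma_0]$ and every initial score, there are $\varepsilon_0,n_1,C$ with the following property. Suppose $\varepsilon\le\varepsilon_0$. Apply $J$ to the initial score, and run (7) with $JB_{h,\tau}^{\Psi_n}$ in place of $B_h^{\Psi_n}$. Then for all $j\ge0$,*
$$
\|\Psi_{n_1+j}-\Psi_0^\star\|_m\le C\big(2^{-2^j}+\varepsilon\big),\qquad \big\|Q_{h,\tau}^{\Psi_{n_1+j}}-V_0^\star\big\|_\infty\le C\big(4^{-2^j}+\varepsilon\big). \tag{9}
$$

Thus $O(\log\log(1/\varepsilon))$ updates bring the executed return within $O(\varepsilon)$ of the continuous-time optimal value, and all later iterates keep this accuracy.

## 5 Conclusion

The single parameter $\varepsilon=\max\{h,h/\tau\}$ controls both the size of the critic signal and the accuracy with which it determines the Poisson field. Suitably damped Poisson updates solve the control problem at a rate that does not deteriorate as $h\to0$. Our results use exact critics and smooth elliptic models on tori, and the constants are not explicit. We do not determine whether the undamped iteration converges from every initialization. The benchmark in Theorem 4.2 is the continuous-time optimum, and the optimization problem at fixed finite $\tau$ is not solved here.

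## REFERENCES

E. L. Allgower, K. Böhmer, F. A. Potra, and W. C. Rheinboldt. A mesh-independence principle for operator equations and their discretizations. *SIAM J. Numer. Anal.*, 23, 1986.

Anonymous. Time scales in diffusion policy learning: Action-gradient attenuation and Poisson-based policy improvement. Submitted to ICLR 2027, 2026.

Y. Bai, L.-P. Chaintron, Z. Ren, and S. Wang. Convex geometry of diffusion laws and gradient flows for stochastic control. arXiv:2610.03487, 2026.

C.-E. Bréhier and S. Rakotonirina-Ricquebourg. On asymptotic preserving schemes for a class of stochastic differential equations in averaging and diffusion approximation regimes. arXiv:2011.02341, 2020.

L. A. Caffarelli and X. Cabré. *Fully Nonlinear Elliptic Equations*. AMS, 1995.

S. Deng, J. Wang, X. Yu, and J. Zhang. Policy iteration convergence for exploratory stochastic control with controlled diffusion. arXiv:2612.40236, 2026.

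D. Gilbarg and N. S. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

D. A. Gomes, X. Guo, Y. Kim, H. V. Tran, and Y. P. Zhang. Newton's method and policy iterations for viscous Hamilton–Jacobi equations. arXiv:2611.15678, 2026.

C. J. Holland. A new energy characterization of the smallest eigenvalue of the Schrödinger equation. *Comm. Pure Appl. Math.*, 30, 1977.

C. Hua, J. Gu, and Y. Tang. Continuous Q-score matching: Diffusion guided reinforcement learning for continuous-time control. *NeurIPS*, 2025.

Y. Jia, D. Ouyang, and Y. Zhang. Accuracy of discretely sampled stochastic policies in continuous-time reinforcement learning. arXiv:2503.09981, 2025.

Y. Jia and X. Y. Zhou. q-learning in continuous time. *JMLR*, 24, 2023.

J. Ma, G. Wang, and J. Zhang. Convergence analysis for entropy-regularized control problems: A probabilistic approach. arXiv:2406.10959, 2024.

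L. Miao. Global Sobolev convergence of Howard iteration for finite-horizon controlled diffusions. arXiv:2609.15607, 2026.

J. Moser. A rapidly convergent iteration method and non-linear partial differential equations I. *Ann. Scuola Norm. Sup. Pisa*, 20, 1966.

J. Müller and S. Cayci. Optimal rates of convergence for entropy regularization in discounted Markov decision processes. arXiv:2406.04163, 2024.

G. A. Pavliotis and A. M. Stuart. *Multiscale Methods: Averaging and Homogenization*. Springer, 2008.

B. Polyak and A. Tremba. New versions of Newton method: Step-size choice, convergence domain and under-determined equations. *Optim. Methods Softw.*, 35, 2020.

M. Psenka, A. Escontrela, P. Abbeel, and Y. Ma. Learning a diffusion model policy from rewards via Q-score matching. *ICML*, 2024.

M. L. Puterman and S. L. Brumelle. On the convergence of policy iteration in stationary dynamic programming. *Math. Oper. Res.*, 4, 1979.

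C. Tallec, L. Blier, and Y. Ollivier. Making deep Q-learning methods robust to time discretization. *ICML*, 2019.

H. V. Tran, Z. Wang, and Y. P. Zhang. Policy iteration for exploratory Hamilton–Jacobi–Bellman equations. arXiv:2406.00612, 2024.

C. Yao, Y. P. Zhang, L. Yang, and Y. Zhu. A model-free continuous-time RL algorithm from discrete-time off-policy data with end-to-end guarantees. arXiv:2610.28915, 2026.

## A PROOFS FOR POLICY EVALUATION

We use linear elliptic theory as in Gilbarg & Trudinger (2001), together with the following standard facts. Consider a uniformly elliptic diffusion on a torus whose coefficients depend smoothly on a parameter. Its transition density at positive times and its invariant density are jointly smooth in all variables. The invariant density is positive, and its lower bound and derivative bounds are uniform over bounded sets of coefficients with a common ellipticity constant.

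The symbol $\partial$ denotes any first derivative in $(x,a)$, and $[\cdot,\cdot]$ is the commutator. Constants never depend on $h$ or $\tau$.

### A.1 Estimates with one variable frozen

Let $(y,\mathcal G,T_t)$ be either $(x,\mathcal L,P_t)$ or $(a,\mathcal A,S_t)$. Let $T_\infty$ denote averaging in $y$ against the invariant density $\pi$ of $\mathcal G$. For a smooth weight $\omega>0$, write $\|f\|_{k,\omega}^2=\sum_{|\alpha|\le k}\int|\partial^\alpha f|^2\omega$.

**Lemma A.1.** *Let $f$ be smooth and $I_t=\int_0^t\|\nabla_yT_sf\|_k^2\,ds$. For $0<t\le1$,*
$$
\|T_tf\|_{k,\omega}^2+cI_t\le(1+Ct)\|f\|_{k,\omega}^2,\qquad t\|\nabla_yT_tf\|_k^2\le CI_t, \tag{10}
$$
$$
\|[\partial,T_t]f\|_k\le C\min\{\|f\|_k,\ t\|f\|_{k+2}\}. \tag{11}
$$
*The weight enters the constants only through $\|\omega\|_{C^1}$ and $\min\omega$. For all $t>0$ and $0<\tau\le\infty$,*
$$
\|(T_t-T_\infty)f\|_k+t^{1/2}\|\nabla_yT_tf\|_k\le Ce^{-ct}\|f\|_k, \tag{12}
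$$
$$
\|[\partial,S_\tau]f\|_k\le C\|f\|_k. \tag{13}
$$

*Proof.* For smooth $v$ and $|\alpha|\le k$ we have $\|[\partial^\alpha,\mathcal G]v\|_0\le C\|\nabla_yv\|_k$. Integration by parts in $y$, ellipticity and Young's inequality give
$$
\langle\mathcal Gv,v\rangle_{k,\omega}\le-c\|\nabla_yv\|_k^2+C\|v\|_k^2. \tag{14}
$$
Take $v(t)=T_tf$. Gronwall's inequality gives the first part of (10). The vector $p=\nabla_yv$ solves $\partial_tp=\mathcal Gp+[\nabla_y,\mathcal G]v$, and the last term has $H^k$ norm at most $C(\|\nabla_yp\|_k+\|p\|_k)$. Hence (14) gives $\|p(t)\|_k^2\le C\|p(s)\|_k^2$ for $s\le t\le1$. Integrating in $s$ proves the second part.

The function $z=[\partial,T_t]f$ solves $\partial_tz=\mathcal Gz+[\partial,\mathcal G]v$ with $z(0)=0$. Duhamel's formula gives $\|z\|_k\le Ct\|f\|_{k+2}$. One integration by parts in $y$ gives
$$
|\langle[\partial,\mathcal G]v,z\rangle_k|\le C\|\nabla_yv\|_k\big(\|\nabla_yz\|_k+\|z\|_k\big).
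$$
With (14), this yields $\|z(t)\|_k^2\le CI_t\le C\|f\|_k^2$, proving (11).

We bound the first term of (12) by induction on $k$, and may assume $T_\infty f=0$. For $k=0$, invariance gives $\frac d{dt}\int v^2\pi\,dy\le-c\int|\nabla_yv|^2\pi\,dy$, and Poincaré's inequality gives exponential decay. Suppose the bound holds at level $k$. For integers $n$,
$$
\partial T_nf=T_n\partial f+\sum_{j<n}T_{n-1-j}[\partial,T_1]T_jf .
$$
By (11), $\|(I-T_\infty)\partial T_nf\|_k\le C(1+n)e^{-cn}\|f\|_{k+1}$. Also $T_\infty\partial T_nf=-\int(T_nf)\,\partial\pi\,dy$, which has $H^k$ norm at most $Ce^{-cn}\|f\|_k$. This gives decay at level $k+1$ with a smaller $c$, and (10) covers noninteger times.

The gradient bound in (12) follows from (10) when $t\le1$. For $t>1$, use $\nabla_yT_tf=\nabla_yT_1(T_{t-1}-T_\infty)f$.

Finally, $[\partial,S_\tau]f=\int_0^\tau S_{\tau-t}(\partial\Psi\cdot\nabla_aS_tf)\,dt$. Since $t^{-1/2}e^{-ct}$ is integrable, (12) gives (13). The case $\tau=\infty$ follows by taking a limit. ∎

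### A.2 A polynomial bound for the Bellman inverse

Put $M=h^{-1}(I-e^{-\beta h}P_hS_\tau)$, so that $Q_{h,\tau}=M^{-1}\ell$. The operator $P_hS_\tau$ has a smooth kernel, so $M^{-1}$ preserves smoothness. In this appendix let $\delta=\min\{h/\theta,\theta/h\}$.

**Lemma A.2.** *For every $k\ge0$ and smooth $f$, $\|M^{-1}f\|_k\le C\delta^{-k/2}\|f\|_{k+d}$.*

*Proof.* Write $Q=M^{-1}f$ and $g=S_\tau Q$, so that $Q=hf+e^{-\beta h}P_hg$. The case $k=0$ follows from $\|Q\|_\infty\le(1+1/\beta)\|f\|_\infty$. For the induction step, set $\kappa=\|Q\|_k+\|f\|_{k+1}$. We claim that
$$
\theta\|\nabla_ag\|_k^2+h\|\nabla_xP_hg\|_k^2\le C(h+\theta)\kappa^2. \tag{15}
$$
For $\tau\ge1$ this follows from (12). For $\tau<1$, (10) gives
$$
\|g\|_k^2+c\tau\|\nabla_ag\|_k^2\le(1+C\tau)\|Q\|_k^2,\qquad \|P_hg\|_k^2+ch\|\nabla_xP_hg\|_k^2\le(1+Ch)\|g\|_k^2 .
$$
Add these inequalities and use $\|P_hg\|_k^2\ge\|Q-hf\|_k^2\ge\|Q\|_k^2-2h\|Q\|_k\|f\|_k$. The terms of order one cancel, leaving (15).

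By (15) and the equation for $Q$, we have $\|\nabla_ag\|_k+\|\nabla_xQ\|_k\le C\delta^{-1/2}\kappa$. By (12) and (13), $\|\nabla_xg\|_k$ satisfies the same bound. Therefore
$$
\|Q\|_{k+1}\le\|f\|_{k+1}+C\|g\|_{k+1}\le C\delta^{-1/2}\kappa,
$$
which closes the induction. ∎

### A.3 The uniform expansion

*Proof of Theorem 3.1.* Call a family of operators $T$ *regular* if for every $k$ there are $k'$ and $C$ with $\|Tf\|_k\le C\|f\|_{k'}$, uniformly in $h$, $\tau$ and a given bounded set of policies. Sums and products of regular families are regular.

Let $Z=\sum_{n\ge0}(S_{n\tau}-\Pi)$, with $Z=I-\Pi$ if $\tau=\infty$. Then $(I-S_\tau)Z=I-\Pi$ and $\Pi Z=0$. By (2), (12) and elliptic regularity, the following families are regular:
$$
P_h,\quad S_\tau,\quad D_h,\quad \frac{D_h-D_0}h,\quad D_h^{-1}=h\sum_{n\ge0}e^{-\beta nh}P_{nh},\quad \frac{I-S_\tau}{\theta},\quad \theta Z,\quad \mathcal R_0\Pi .
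$$
We construct regular families $\Gamma$ and $\mathcal E$ with $M\Gamma=I-\delta\mathcal E$.

If $\tau<h$, then $\delta=\tau/h$ and $M=D_h+h^{-1}e^{-\beta h}P_h(I-S_\tau)$. Take
$$
\Gamma=D_h^{-1},\qquad \mathcal E=-e^{-\beta h}P_h\,\frac{I-S_\tau}{\tau}\,D_h^{-1}.
$$
If $\tau\ge h$, then $\delta=\varepsilon$ and we write $M=h^{-1}(I-S_\tau)+D_hS_\tau$. The operator $Y=I-D_0\mathcal R_0\Pi$ satisfies $\Pi Y=0$. Take
$$
\Gamma=\mathcal R_0\Pi+hZY,\qquad \mathcal E=-\theta\,\frac{D_h-D_0}{h}\,\mathcal R_0\Pi-D_hS_\tau(\theta Z)Y.
$$
Indeed, $M\Gamma=D_h\mathcal R_0\Pi+Y+hD_hS_\tau ZY=I-\varepsilon\mathcal E$.

In both cases, for every $n\ge1$,
$$
M^{-1}=\Gamma\sum_{j<n}(\delta\mathcal E)^j+\delta^nM^{-1}\mathcal E^n. \tag{16}
$$
Choosing $n\ge k/2$ and applying Lemma A.2 shows that $M^{-1}$ is regular. This proves the first bound in (4).

Suppose $\tau\ge h$. Since $Y\ell=q_0$, we have $\Gamma\ell=V_0+h\chi_\tau$. Taking $n=2$ in (16) gives
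$$
Q_{h,\tau}=V_0+h\chi_\tau+\varepsilon\Gamma\mathcal E\ell+O(\varepsilon^2)
$$
in every $H^k$. Since $(I-\Pi)\Gamma=\varepsilon(\theta Z)Y$, the other two bounds follow. If $\tau<h$, then $\varepsilon>1$, and they follow from the first bound and $\|h\chi_\tau\|_k\le C\varepsilon$.

The upper bound in (5) follows from (4). For the lower bound, observe that
$$
U_0=\int_0^\tau S_t\chi_\tau\,dt, \tag{17}
$$
because both sides have zero $\Pi$-mean and are mapped to $q_0$ by $-\mathcal A$. For $\tau\le1$ this implies
$$
\|\tau\chi_\tau-U_0\|_k\le C\tau^2\|\chi_\tau\|_{k+2}\le C\tau. \tag{18}
$$
By (12) and (18), $\tau\mapsto\|\theta\nabla_a\chi_\tau\|_{L^2(\nu)}$ extends continuously to $[0,\infty]$. It never vanishes, because $q_0=(I-S_\tau)\chi_\tau=-\mathcal AU_0$ is nonzero and $\nu$ has full support. It therefore has a positive minimum, and (4) gives (5) whenever $\varepsilon$ is below some $\varepsilon_1>0$.

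If the lower bound failed in the range $\varepsilon\ge\varepsilon_1$ for every $h_0$, there would be $h_n\to0$ and $\tau_n\le h_n/\varepsilon_1$ whose critics satisfy $\|\nabla_aQ_n\|_{L^2(\nu)}\to0$. By (4), a subsequence converges in $C^\infty$, and its limit $Q$ is a state function. Along it,
$$
\ell=\Big(\frac{\tau_n}{h_n}\,\frac{I-S_{\tau_n}}{\tau_n}+D_{h_n}S_{\tau_n}\Big)(Q_n-Q)+D_{h_n}Q\longrightarrow D_0Q .
$$
Applying $\Pi$ gives $Q=V_0$, and then $q_0=0$. This is a contradiction. ∎

*Proof of Corollary 3.3.* The remainder $\zeta=Q_{h,\tau}-\Pi Q_{h,\tau}-h\chi_\tau$ has zero $\Pi$-mean. By (17), (12) and (4),
$$
\|B_{h,\tau}-B_0\|_k\le\frac Ch\int_0^\tau\|S_t\zeta\|_{k+1}\,dt\le\frac{C\theta\varepsilon^2}{h}=C\varepsilon .
$$
For $\tau\le1$ we have $\frac\tau h\nabla_aQ_{h,\tau}=\tau\nabla_a\chi_\tau+O(h/\tau)$, and (18) completes the proof. ∎

## B PROOFS FOR POLICY ITERATION

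### B.1 The Poisson update as a Newton step

Subtracting (3) for two policies gives
$$
D_h(V_h^\Phi-V_h^\Psi)-\mathcal A^\Phi(U_h^\Phi-U_h^\Psi)=\lambda(\Phi-\Psi)\cdot\Big(B_h^\Psi-\frac{\Phi+\Psi}2\Big). \tag{19}
$$
Applying $\mathcal R_h^\Phi\Pi^\Phi$ yields the performance-difference identity of Anonymous (2026). If $\Phi=\Psi+\eta(B_h^\Psi-\Psi)$, the right side is $\lambda\eta(1-\eta/2)|B_h^\Psi-\Psi|^2$. Hence $V_h^\Phi\ge V_h^\Psi$ for $0\le\eta\le1$.

A *pair* $(U,W)$ consists of a smooth function $U(x,a)$ and a smooth state function $W$. Its policy is $\Psi=\nabla_aU/\lambda$. Adding a state function to $U$ has no effect on what follows. Define
$$
\mathcal F_h(U,W)=D_hW-\Delta_aU-\frac1{2\lambda}|\nabla_aU|^2 .
$$
Write $V_h^\Phi[g]$ and $U_h^\Phi[g]$ for the quantities obtained when the reward $r$ is replaced by $g$.

**Verification.** If $g=\mathcal F_h(U,W)$, then for every policy $\Phi$,
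$$
g-\tfrac\lambda2|\Phi|^2=D_hW-\mathcal A^\Phi U-\tfrac\lambda2|\Phi-\Psi|^2 .
$$
Applying $\mathcal R_h^\Phi\Pi^\Phi$ gives
$$
W-V_h^\Phi[g]=\tfrac\lambda2\,\mathcal R_h^\Phi\Pi^\Phi|\Phi-\Psi|^2. \tag{20}
$$
Thus $\Psi$ is the unique optimal policy for the reward $g$, and $W$ is its value. In particular, $g$ determines $(\nabla_aU,W)$. Taking $\Phi=\Psi$ and $\Phi=0$ also gives $\|W\|_\infty\le(1+1/\beta)\|g\|_\infty$.

**Steps.** Since $\mathcal F_h$ is quadratic, two pairs with policies $\Psi$ and $\Psi'$ satisfy
$$
\mathcal F_h(U',W')-\mathcal F_h(U,W)=D_h(W'-W)-\mathcal A^{(\Psi+\Psi')/2}(U'-U). \tag{21}
$$
Now let $g$ be any smooth reward, and put
$$
E=g-\mathcal F_h(U,W),\qquad (u,w)=\big(U_h^\Psi[g]-U,\ V_h^\Psi[g]-W\big).
$$
A *step of size $\eta$* replaces $(U,W)$ by $(U+\eta u,W+\eta w)$. On policies, this is the damped Poisson update. We have $D_hW-\mathcal A^\Psi U=\mathcal F_h(U,W)-\frac\lambda2|\Psi|^2$. Subtracting this from (3), and then expanding $\mathcal F_h$, gives
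$$
D_hw-\mathcal A^\Psi u=E,\qquad g-\mathcal F_h(U+\eta u,W+\eta w)=(1-\eta)E+\frac{\eta^2}{2\lambda}|\nabla_au|^2. \tag{22}
$$

### B.2 A linear estimate without loss of derivatives

For $0\le h\le1$ define
$$
[w]_k=\|(I-h\Delta_x)^{-1}w\|_{k+2},\qquad |u,w|_k=\|\nabla_au\|_k+[w]_k .
$$
Fourier series show that $c\|w\|_k\le[w]_k\le\|w\|_{k+2}$ and $h[w]_k\le C\|w\|_k$. Moreover,
$$
\|D_hw\|_k+\|[\partial,D_h]w\|_k\le C[w]_k. \tag{23}
$$
To see this, write $w=\tilde w-h\Delta_x\tilde w$ with $\tilde w=(I-h\Delta_x)^{-1}w$. By (2), (10) and (11), both operators in (23) have norm $O(1)$ from $H^{k+2}$ to $H^k$, and norm $O(1/h)$ on $H^k$. Apply the first bound to $\tilde w$ and the second to $h\Delta_x\tilde w$.

Set $m_0=2d+4$.

**Lemma B.1.** *Let $k\ge m_0$, and let $\Psi$ be a score with $\|\Psi\|_k\le R$. For every pair $(u,w)$ and every $h\in[0,1]$,*
$$
|u,w|_k\le C(k,R)\,\|D_hw-\mathcal A^\Psi u\|_k .
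$$

*Proof.* It suffices to treat $h>0$, since the case $h=0$ follows by letting $h\to0$ for a fixed pair. If $\Psi=\nabla_aU/\lambda$, then $\rho\propto e^{U/\lambda}$. Hence $\|\Psi\|_{C^{d+4}}$, $\|\rho\|_{C^{d+4}}$ and $1/\min\rho$ are bounded in terms of $R$. Steps 1–3 use only these bounds.

*Step 1: dissipation of the resampled chain.* Let $i\in\{d+1,d+3\}$, $v(t)=P_tw$, $I_h=\int_0^h\|\nabla_xv\|_i^2\,dt$ and $z=e^{-\beta h}\Pi v(h)$. For $|\alpha|\le i$, the commutator $[\partial_x^\alpha,\Pi]$ is bounded from $H^{i-1}$ to $L^2$ and annihilates state functions. Therefore
$$
\|[\partial_x^\alpha,\Pi]v(h)\|_0\le C\|v(h)-w\|_{i-1}\le C\int_0^h\|\nabla_xv\|_i\,dt\le C\sqrt{hI_h}.
$$
Jensen's inequality now gives $\|z\|_i\le\|v(h)\|_{i,\rho}+C\sqrt{hI_h}$.

Because $w$ is a state function, $\|w\|_{i,\rho}=\|w\|_i$. Square the last bound and use (10) with $\omega=\rho$, the bound $I_h\le C\|w\|_i^2$, and Young's inequality. This gives $\|z\|_i^2+cI_h\le(1+Ch)\|w\|_i^2$. Also $\|z\|_{i+1}\le C(\|v(h)\|_i+\|\nabla_xv(h)\|_i)$. The second part of (10) then yields
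$$
\|z\|_i^2+ch\|z\|_{i+1}^2\le(1+Ch)\|w\|_i^2. \tag{24}
$$

*Step 2: the state resolvent.* Let $f$ be a smooth state function and $w=\mathcal R_hf$, so that $w=z+hf$. Then
$$
\|w\|_i^2-\|z\|_i^2=2h\langle f,z\rangle_i+h^2\|f\|_i^2\le Ch\|f\|_{i-1}\|z\|_{i+1}+h^2\|f\|_i^2 .
$$
Insert this in (24), divide by $h$, and use $\sqrt h\|f\|_i\le C(\|f\|_{i-1}+h\|f\|_{i+1})$. We obtain
$$
\|w\|_{i+1}\le C\big(\|f\|_{i-1}+h\|f\|_{i+1}+\|w\|_i\big).
$$
Interpolation and $\|w\|_0\le C\|f\|_\infty\le C\|f\|_d$ remove the last term. Thus
$$
\|\mathcal R_hf\|_{j+2}\le C\big(\|f\|_j+h\|f\|_{j+2}\big),\qquad j\in\{d,d+2\}. \tag{25}
$$
Write $f=\tilde f-h\Delta_x\tilde f$. Using (25) with both values of $j$,
$$
[\mathcal R_hf]_{d+2}\le\|\mathcal R_h\tilde f\|_{d+4}+C\|\mathcal R_h\Delta_x\tilde f\|_{d+2}\le C\big(\|\tilde f\|_{d+2}+h\|\tilde f\|_{d+4}\big)\le C\|f\|_{d+2}.
$$

*Step 3: the estimate at level $d+2$.* Let $E=D_hw-\mathcal Au$. Then $w=\mathcal R_h\Pi E$, so $[w]_{d+2}\le C\|E\|_{d+2}$. By (23), $\|\mathcal Au\|_{d+2}\le C\|E\|_{d+2}$.

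The identity $\Pi|\nabla_au|^2=-\Pi[(u-\Pi u)\mathcal Au]$ and Poincaré's inequality give $\|\nabla_au\|_0\le C\|\mathcal Au\|_0$. Since $\mathcal A\partial u=\partial\mathcal Au-\partial\Psi\cdot\nabla_au$, induction gives $\|\nabla_au\|_j\le C\|\mathcal Au\|_j$ for $j\le d+2$. Hence $|u,w|_{d+2}\le C\|E\|_{d+2}$.

*Step 4: higher levels.* Suppose the estimate holds at a level $j$ with $d+2\le j<k$. Differentiation gives
$$
D_h\partial w-\mathcal A\partial u=\partial E-[\partial,D_h]w+\partial\Psi\cdot\nabla_au .
$$
By (23) and the algebra property of $H^j$, the right side has $H^j$ norm at most $\|E\|_{j+1}+C|u,w|_j\le C\|E\|_{j+1}$. Applying the level-$j$ estimate to each $(\partial u,\partial w)$ proves the estimate at level $j+1$. ∎

### B.3 Uniform regularity of optimal policies

**Lemma B.2.** *The following hold for $h\in[0,1]$.*

*(i) If $k\ge m_0$ and $|U,W|_k\le R$, then $|U,W|_{k+1}\le C(k,R)\big(1+\|\mathcal F_h(U,W)\|_{k+1}\big)$.*

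*(ii) Suppose a sequence of steps for a smooth reward is eventually of size one, is bounded in $|\cdot|_{m_0}$, and satisfies $\|\nabla_au_n\|_\infty\to0$. Then it is bounded in every $|\cdot|_k$.*

*(iii) For each $R$ there is $c>0$, independent of $h$, with the following property. If $|U,W|_{m_0}\le R$, $g$ is smooth and $\|g-\mathcal F_h(U,W)\|_{m_0}\le c$, then some pair with $|U',W'|_{m_0}\le R+1$ solves $\mathcal F_h(U',W')=g$.*

*Proof.* For (i), apply Lemma B.1 and (23) to
$$
D_h\partial W-\mathcal A^\Psi\partial U=\partial\mathcal F_h(U,W)-[\partial,D_h]W.
$$

For (ii), assume boundedness at level $k\ge m_0$ and put $y_n=|U_n,W_n|_{k+1}$. After a full step, $\mathcal F_h(U_{n+1},W_{n+1})=g-|\nabla_au_n|^2/(2\lambda)$. Part (i) and Moser's inequality $\|f^2\|_{k+1}\le C\|f\|_\infty\|f\|_{k+1}$ give
$$
y_{n+1}\le C+C\|\nabla_au_n\|_\infty(y_n+y_{n+1}).
$$
For large $n$ this implies $y_{n+1}\le C+y_n/2$, so $y_n$ is bounded.

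For (iii), take full steps from $(U,W)$, and let $e_n$ be the $H^{m_0}$ norm of the $n$th residual. As long as $|U_n,W_n|_{m_0}\le R+1$, Lemma B.1 and (22) give $|u_n,w_n|_{m_0}\le Ce_n$ and $e_{n+1}\le Ce_n^2$. For small $c$, induction gives $e_n\le2^{-n}c$, and the increments sum to at most one. By (ii) and interpolation, $(\nabla_aU_n,W_n)$ converges in $C^\infty$. Normalize $\int U_n\,da=0$. The limit is the required pair. ∎

**Lemma B.3.** *For every smooth $g$ and every $h\in[0,1]$, some pair solves $\mathcal F_h(U,W)=g$. If $\|g\|_m\le R$, every such pair satisfies $|U,W|_m\le C(m,R)$, uniformly in $h$.*

*Proof.* By Lemma B.2(i), it suffices to bound $|U,W|_{m_0}$. For a given $h$, this bound also implies existence. Indeed, start from $\mathcal F_h(0,0)=0$ and follow the rewards $tg$, $0\le t\le1$, in finitely many equal increments using Lemma B.2(iii).

*The action equation.* Let $f(z,a)$ be smooth, where $z$ is a finite-dimensional parameter. With $\phi=e^{U/(2\lambda)}$, the equation
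$$
\Delta_aU+\frac1{2\lambda}|\nabla_aU|^2+f=\Lambda(z) \tag{26}
$$
becomes $(2\lambda\Delta_a+f)\phi=\Lambda\phi$. Since $\phi>0$, it holds exactly when $\phi$ is a principal eigenfunction and
$$
\Lambda=\Lambda[f]:=\max_{\|\varphi\|_{L^2(\mathsf A)}=1}\int\big(f\varphi^2-2\lambda|\nabla_a\varphi|^2\big)\,da .
$$
This eigenvalue is simple, so $\Lambda$ and $\nabla_aU$ are smooth in all variables. We claim that
$$
\|\Lambda\|_{C^j}+\|\nabla_aU\|_{C^j}\le C(j,\|f\|_{C^j}). \tag{27}
$$
For $j=0$, we have $|\Lambda|\le\|f\|_\infty$, and the gradient estimate and Harnack's inequality give $|\nabla_a\phi|\le C\max_a\phi\le C\min_a\phi$. For $|\alpha|=j\ge1$, differentiating (26) gives $\mathcal A^\Psi\partial^\alpha U+f_\alpha=\partial^\alpha\Lambda$. Here $f_\alpha$ is $\partial^\alpha f$ plus products of derivatives of $\nabla_aU$ of order less than $j$, so it is bounded by induction. Applying $\Pi^\Psi$ bounds $\partial^\alpha\Lambda$. The linear estimate $\|\nabla_au\|_\infty\le C(\|\Psi\|_\infty)\|\mathcal A^\Psi u\|_\infty$ on the torus then proves (27).

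*Case $h=0$.* The equation $\mathcal F_0(U,W)=g$ is (26) with $f=g+\mathcal LW$ and $\Lambda=\beta W$. Hence $\beta W=H(x,\nabla W,\nabla^2W)$, where
$$
H(x,p,X)=\Lambda\big[g(x,\cdot)+b(x,\cdot)\cdot p+\tfrac12\operatorname{Tr}(\sigma\sigma^\top(x,\cdot)X)\big].
$$
By the variational formula, $H$ is convex and uniformly elliptic in $X$, and
$$
|H(x,p,X)-H(x',p',X)|\le C|p-p'|+C|x-x'|(1+|p|+|X|).
$$

We use the Evans–Krylov–Caffarelli estimate in the following form (Caffarelli & Cabré, 1995, Theorems 6.6 and 8.1). There is $\alpha\in(0,1)$, depending only on the dimension and ellipticity constants, with this property. Suppose $F(X,x)$ is convex and uniformly elliptic in $X$, with
$$
|F(0,x)|\le L,\qquad |F(X,x)-F(X,x')|\le L|x-x'|^\alpha(1+|X|).
$$
Then every smooth solution of $F(\nabla^2w,x)=0$ on the torus with $\|w\|_\infty\le1$ has $C^{2,\alpha}$ norm bounded in terms of $L$, the dimension and the ellipticity constants.

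Apply this with $s=1+\|W\|_{C^{1,\alpha}}$, $w=W/s$, and
$$
F(X,x)=s^{-1}\big[H(x,\nabla W(x),sX)-\beta W(x)\big].
$$
The hypotheses hold with $L=C(R)$, so $\|W\|_{C^{2,\alpha}}\le C(1+\|W\|_{C^{1,\alpha}})$. Interpolation and the bound on $\|W\|_\infty$ following (20) give $\|W\|_{C^{2,\alpha}}\le C$.

Since $m\ge m_0+1+d$, the reward $g$ is bounded in $C^{m_0+1}$. By (27), so is $H$ on bounded sets. Schauder estimates for the differentiated equation then bound $W$ in $C^{m_0+2}$, and (27) bounds $\nabla_aU$ in $C^{m_0}$. This proves the lemma at $h=0$.

*Case $0<h\le h_1$.* Let $(U^0,W^0)$ solve $\mathcal F_0=g$. By the preceding case, $\|\nabla_aU^0\|_m+\|W^0\|_{m+2}\le C$. By (2),
$$
\|\mathcal F_h(U^0,W^0)-g\|_{m_0}=\|(D_h-D_0)W^0\|_{m_0}\le Ch\|W^0\|_{m_0+4}\le Ch .
$$
For sufficiently small $h_1=h_1(R)$, Lemma B.2(iii) gives a solution of $\mathcal F_h=g$ with the required bound. By (20), every solution has the same $(\nabla_aU,W)$.

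*Case $h_1\le h\le1$.* The equation is (26) with $f=g+h^{-1}e^{-\beta h}P_hW$ and $\Lambda=W/h$. Smoothness of the transition density gives $\|P_hW\|_{C^{m_0}}\le C(h_1)\|W\|_\infty\le C$. By (27), $\nabla_aU$ and $W$ are bounded in $C^{m_0}$. Finally, $[W]_{m_0}\le Ch_1^{-1}\|W\|_{m_0}$. ∎

### B.4 Convergence under stationary resampling

*Proof of Theorem 4.1.* Lemma B.3 gives a pair $(U_h^\star,V_h^\star)$ with $\mathcal F_h=r$. By (20), its policy $\Psi_h^\star$ is the unique optimal policy. By (21) and Lemma B.1, every pair whose policy satisfies $\|\Psi\|_m\le R$ obeys
$$
\|\Psi-\Psi_h^\star\|_m\le C(R)\,\|r-\mathcal F_h(U,W)\|_m. \tag{28}
$$
The pair $(U_0^\star,V_0^\star)$ has residual $(D_0-D_h)V_0^\star=O(h)$. Hence $\|\Psi_0^\star-\Psi_h^\star\|_m\le Ch$. Monotonicity of the values was shown after (19).

Start from a pair with policy $\Psi_0$ and second component zero. Its residual for the reward $r$ is $E_0$. By (22), steps of sizes $\eta_n$ produce pairs with policies $\Psi_n$ and residuals $E_n$, exactly as in (7). Put $e_n=\|E_n\|_m$. Since $\eta_n\|N_n\|_m\le e_n$,
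$$
e_{n+1}\le(1-\eta_n/2)\,e_n. \tag{29}
$$
In particular, $\|r-E_n\|_m\le\|r\|_m+e_0$. Lemma B.3 bounds the pairs in $|\cdot|_m$, uniformly in $n$ and $h$. Lemma B.1 and (22) then give $\|B_h^{\Psi_n}-\Psi_n\|_m\le Ce_n$, and therefore
$$
\|N_n\|_m\le Ke_n^2, \tag{30}
$$
with $K$ independent of $n$ and $h$.

If $Ke_n>1$, then $\eta_n\ge1/(Ke_n)$, and (29) gives $e_{n+1}\le e_n-1/(2K)$. Hence $Ke_n\le1$ for all $n\ge n_0$, where $n_0$ is any integer at least $2Ke_0$. For these $n$, (30) gives $\eta_n=1$ and $Ke_{n+1}/2\le(Ke_n/2)^2$. Thus
$$
e_{n_0+j}\le\frac2K\,2^{-2^j}.
$$
The policy bound in (8) follows from (28), and the value bound follows from (20).

For a constant step $\eta\le1$ with $\eta Ke_0\le1$, induction using (30) gives $\eta\|N_n\|_m\le e_n\le e_0$. Hence (29) still holds, and (28) gives the last assertion. ∎

### B.5 Convergence with a finite sampling horizon

*Proof of Theorem 4.2.* Write $B=B_0$, $\Psi^\star=\Psi_0^\star$ and $\widehat B=JB_{h,\tau}$. Bars denote the exact iteration (7) at $h=0$, started from the untruncated initial score. By Theorem 4.1 and Lemma B.2(ii), $\bar\Psi_n\to\Psi^\star$ in $C^\infty$.

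The projection $J$ preserves scores and has norm at most one on each $H^k$. On any bounded set of smooth functions, $\|(I-J)f\|_k\le C\varepsilon$ for every $k$. All iterates of the filtered scheme satisfy $J\Psi_n=\Psi_n$.

*Step 1: a neighborhood of the optimum.* By (3), (19) and Lemma B.1, the map $\Psi\mapsto B^\Psi$ is Lipschitz on $H^k$-bounded sets of scores, for every $k\ge m_0$. Since $B^{\Psi^\star}=\Psi^\star$, the last factor in (19) is small near $\Psi^\star$. Hence $B$ has Lipschitz constant at most $1/2$ on the scores in some $H^m$ ball of radius $\varrho$ about $\Psi^\star$.

After reducing $\varrho$, there is an integer $p\ge1$ such that
$$
\|B_{h,\tau}^\Psi-B^\Psi\|_m+\|Q_{h,\tau}^\Psi-V_0^\Psi\|_\infty\le C\varepsilon\qquad\text{whenever }\|\Psi-\Psi^\star\|_{m+p}\le\varrho. \tag{31}
$$
Otherwise the best constants would be unbounded along a sequence converging to $\Psi^\star$ in $C^\infty$. Such a sequence is bounded, which contradicts (4) and (6).

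Set $\gamma_0=1/(4p)$. Choose $n_1\ge n_0$ so that $K\bar e_n\le1/2$ and $\|\bar\Psi_n-\Psi^\star\|_{m+p}\le\varrho/2$ for $n\ge n_1$. The set $\mathcal C=\{\bar\Psi_n:n\ge n_1\}\cup\{\Psi^\star\}$ is bounded and is mapped into itself by $B$.

Suppose $\bar\Psi\in\mathcal C$ and $\Psi=J\Psi$ is a score with $\|\Psi-\bar\Psi\|_m\le\varepsilon^{1/2}$. For small $\varepsilon$,
$$
\|\Psi-\bar\Psi\|_{m+p}\le C\varepsilon^{1/2-\gamma p}+\|(I-J)\bar\Psi\|_{m+p}\le\varrho/2,
$$
so (31) applies to $\Psi$. The decomposition
$$
\widehat B^\Psi-B^{\bar\Psi}=J(B_{h,\tau}^\Psi-B^\Psi)+J(B^\Psi-B^{\bar\Psi})-(I-J)B^{\bar\Psi}
$$
then gives
$$
\|\widehat B^\Psi-B^{\bar\Psi}\|_m\le\tfrac12\|\Psi-\bar\Psi\|_m+C\varepsilon. \tag{32}
$$

*Step 2: the first $n_1$ updates.* We show by induction on $n\le n_1$ that $\Psi_n-\bar\Psi_n$ and $E_n-\bar E_n$ are $O(\varepsilon)$ in every $H^k$. This holds at $n=0$. If it holds at $n$, then (6) and the Lipschitz property show that $\widehat B^{\Psi_n}-B^{\bar\Psi_n}$ and $N_n-\bar N_n$ are also $O(\varepsilon)$ in every $H^k$. There are three cases.

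- If $\bar N_n\not\equiv0$, then $\eta_n=\bar\eta_n+O(\varepsilon)$.
- If $\bar N_n\equiv0$ and $\bar E_n\not\equiv0$, then $\eta_n=\bar\eta_n=1$ for small $\varepsilon$.
- If both vanish, then $E_n$ and $\widehat B^{\Psi_n}-\Psi_n$ are $O(\varepsilon)$, so the value of $\eta_n\in[0,1]$ does not matter.

In each case the claim holds at $n+1$.

*Step 3: all later updates.* Let $n_2\ge n_1$ be the first index with $\eta_{n_2}<1$, and put $n_2=\infty$ if there is none. The exact iteration takes full steps from $n_1$ onward. Iterating (32) gives $\|\Psi_n-\bar\Psi_n\|_m\le C\varepsilon\le\varepsilon^{1/2}$ for $n_1\le n\le n_2$, with $C$ independent of $n$. In the same range, (32) and (7) give
$$
\|N_n-\bar N_n\|_m+\|E_n-\bar E_n\|_m\le C\varepsilon .
$$

If $n_2<\infty$, then $\|E_{n_2}\|_m<\|N_{n_2}\|_m$. By (30),
$$
\bar e_{n_2}\le K\bar e_{n_2}^2+C\varepsilon\le\tfrac12\bar e_{n_2}+C\varepsilon .
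$$
Together with (28), this gives $\|\Psi_{n_2}-\Psi^\star\|_m\le C\varepsilon$. Now apply (32) with $\bar\Psi=\Psi^\star$. For a sufficiently large fixed $C'$ and small $\varepsilon$, an update with any step size in $[0,1]$ preserves the bound $\|\Psi_n-\Psi^\star\|_m\le C'\varepsilon$.

We conclude that $\|\Psi_n-\Psi^\star\|_m\le C(\bar e_n+\varepsilon)$ for every $n\ge n_1$, which is the first bound in (9). All these iterates satisfy (31). Combining (31) with (20) gives the second bound. ∎
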